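# The Critical Step Size of Prioritized Sweeping with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Dyna-style planning with a linear model when each update goes to the feature with the largest Bellman error, and ask how large a step size such a planner can use. For models with spectral norm at most one, such as on-policy models with orthonormal features, uniform sampling converges with every constant step size up to one. We show that prioritized sweeping does not. With $n$ features and discount factor $\gamma$, its largest safe step size is
$$n^{-\arcsin\gamma/\arccos\gamma+o(1)}.$$
Below this threshold every run converges geometrically. Above it, we construct models on which the parameters diverge with a constant step size and no ties. The convergence result extends to all models with numerical radius at most one, with an exponent set by the angle of the numerical range.

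## 1 Priorities and step sizes

A planner with limited time must decide where to spend its updates. Prioritized sweeping (Moore & Atkeson 1993; Peng & Williams 1993) spends them where the value estimate disagrees most with the model. With a table of values this cannot cause instability, because no backup increases the largest value error.

Sutton, Szepesvári, Geramifard and Bowling (2008) carried the idea over to linear models by assigning priorities to features. They proved that TD(0) planning converges when the model's numerical radius is at most one, to a limit that does not depend on the sampling distribution. They also conjectured that small constant step sizes suffice. Their theorem concerns independent samples, however, whereas a priority rule chooses each sample by looking at the current parameters. The fixed point stays the same, but the range of step sizes that reach it might shrink.

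We determine how much it shrinks when priorities are exact, that is, when the planner always updates the feature with the largest Bellman error. The step size must fall as a power of the number of features, with exponent
$$\kappa^*(\gamma)=\frac{\arcsin\gamma}{\arccos\gamma}.$$
This is $1/2$ at $\gamma=0.5$, about $2.5$ at $\gamma=0.9$, and about $10$ at $\gamma=0.99$.

In numerical analysis this selection rule is known as Gauss–Southwell. It is well understood for symmetric positive definite problems (e.g., Nutini et al. 2015) and for H-matrices (Frommer & Szyld 2022). Avrachenkov, Gregoris and Litvak (2026) treat Markov chains whose departure from reversibility is $O(1/n)$. The closest work is by Harks (2026), who constructs invariant polytopes for greedy dynamics with any coercive matrix and proves convergence for vanishing steps. The qualitative fact that small greedy steps are stable should be credited to that work. Its explicit sufficient ratio of error size to step length contains a factor exponential in the dimension. We obtain a polynomial bound and prove that its exponent is optimal.

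Our convergence proof uses a multiplier of the kind introduced by Zames and Falb (1968; see also Safonov & Kulkarni 2000). Our divergent examples repeatedly run and reset a smaller system, as do the slow examples for fictitious play of Daskalakis and Pan (2014) and Abernethy, Lazarsfeld and Wibisono (2026). Those examples are undamped. Here the construction must overcome a fixed contraction, using essentially as few coordinates as possible.

## 2 Notation

A linear model consists of a matrix $F\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^n$. It predicts that feature vector $\phi$ is followed by features $F\phi$ and reward $b^\top\phi$. Fix $\gamma\in(0,1)$ and put $G=\gamma F^\top$ and $A=I-G$. The *Bellman error* of a parameter vector $\theta$ is $\delta=b-A\theta$. Its $i$th component is the TD error of the imagined transition from the unit vector $e_i$. The planner seeks $\theta^*=A^{-1}b$ by the *greedy iteration*
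$$i_k\in\arg\max_i|\delta_k(i)|,\qquad \theta_{k+1}=\theta_k+\alpha_k\delta_k(i_k)e_{i_k}.\tag{1}$$
Algorithm 1 implements it by sweeping back to preceding features. The two variants of Sutton et al. use estimated priorities, whereas here the priorities are kept exact.

---

**Algorithm 1**: Linear prioritized sweeping with exact priorities

Given $\theta,F,b$, set $\delta\leftarrow b+\gamma F^\top\theta-\theta$
Repeat:
  $i\leftarrow\arg\max_j|\delta(j)|$; $\;d\leftarrow\alpha\delta(i)$
  $\theta(i)\leftarrow\theta(i)+d$; $\;\delta(i)\leftarrow\delta(i)-d$
  For each nonzero $F_{ij}$: $\;\delta(j)\leftarrow\delta(j)+\gamma F_{ij}d$

---

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm and its induced norm. Following Sutton et al., the numerical radius is $r(F)=\max_{\|x\|=1}x^\top Fx$.

Our main class of models is $\|F\|\le1$. These are exactly the on-policy least-squares models with features orthonormal under the stationary distribution. Such a model is $F=\mathbb E[\phi'\phi^\top]$, which has norm at most one by Cauchy–Schwarz. Conversely, any $F$ with $\|F\|\le 1$ is the exact model of the process $\phi'=F\phi+\xi$, where $\xi$ is centered Gaussian noise with covariance $I-FF^\top$.

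On this class, choosing $i_k$ uniformly at random is safe for every $\alpha\in(0,1]$, because convexity of the square gives
$$\mathbb E\|\theta_{k+1}-\theta^*\|^2\le\Big(1-\frac{\alpha(1-\gamma^2)}n\Big)\mathbb E\|\theta_k-\theta^*\|^2 .$$
The *critical step size* $\alpha^*(n,\gamma)$ is the supremum of those $\bar\alpha$ such that (1) converges to $\theta^*$ for every constant step size in $(0,\bar\alpha]$, every model with $\|F\|\le1$, every $\theta_0$, and every way of breaking ties.

## 3 Theory for small steps

Suppose that $r(F)\le1$. Then $\operatorname{Re}z^*Az\ge(1-\gamma)\|z\|^2$ for all $z\in\mathbb C^n$, so there is an angle $\vartheta<\pi/2$ with
$$|\arg z^*Az|\le\vartheta\qquad\text{for all }z\ne0.\tag{2}$$
This angle measures how much $A$ rotates, and it determines the exponent.

**Theorem 3.1** (Convergence of linear prioritized sweeping). *Assume that (i) $r(F)\le1$, (ii) $\|A\|\le L$ and (2) holds, and (iii) $\kappa>\vartheta/(\pi/2-\vartheta)$. There are $c,C>0$, depending only on $\gamma,L,\vartheta,\kappa$, such that every run of (1) with $0<\alpha_k\le cn^{-\kappa}$ satisfies*
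$$\|\delta_k\|_\infty\le C\sqrt n\,\exp\Big(-\frac cn\sum_{j<k}\alpha_j\Big)\|\delta_0\|_\infty .$$

*Proof.* The idea is to study a fractional derivative of the squared largest error. Convexity bounds it by a quadratic form in the updates, and (2) makes that form definite.

Put $\beta=\kappa/(1+\kappa)$, so that $\beta>2\vartheta/\pi$. Let $h=cn^{-\kappa}$ and $\eta=h^{1-\beta}n^\beta=c^{1-\beta}$. Take $c$ small enough that $Lh\le1/2$ and $\eta\le1/2$. The constants $C$ below do not depend on $c$. We may assume that $\delta_0\neq0$ and, by extending any finite part of the run, that $\sum\alpha_k=\infty$.

Let $t_k=\sum_{j<k}\alpha_j$, and let $u(t)=\delta_k(i_k)e_{i_k}$ on $[t_k,t_{k+1})$. Define
$$x(t)=\int_0^tu,\qquad\delta(t)=\delta_0-Ax(t),\qquad f(t)=\tfrac12\|\delta(t)\|_\infty^2 .$$
On $[t_k,t_{k+1})$ the vector $u(t)$ is a subgradient of $\frac12\|\cdot\|_\infty^2$ at $\delta_k$. Also $\|u(t)\|=\|\delta_k\|_\infty$ and $\|\delta(t)-\delta_k\|\le Lh\|u(t)\|$. Hence, for all $s$ and $t$,
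$$f(t)-f(s)\le u(t)^\top(\delta(t)-\delta(s))+Ch\|u(t)\|^2,\tag{3}$$
$$u(t)^\top\delta(t)\ge\tfrac12\|u(t)\|^2,\qquad\|u(t)\|^2\ge\tfrac89f(t).\tag{4}$$

Let $\psi_h(t)=(t+h)^{-\beta}$. For any Lipschitz function $y$, integration by parts gives
$$\int_0^t\psi_h(t-s)\dot y(s)\,ds=\psi_h(t)(y(t)-y(0))+\int_0^t|\psi_h'(t-s)|\,(y(t)-y(s))\,ds .$$
The weights on the right are nonnegative and total $h^{-\beta}$. Combining (3) with these weights yields
$$\int_0^t\psi_h(t-s)\dot f(s)\,ds\le-\int_0^t\psi_h(t-s)\,u(t)^\top Au(s)\,ds+Ch^{1-\beta}\|u(t)\|^2.\tag{5}$$

We now work on the time interval $[0,n]$. Write
$$Q(\psi)=\iint_{0<s<t<n}\psi(t-s)\,u(t)^\top Au(s)\,ds\,dt,\qquad V=\int_0^n\|u\|^2,\qquad\Delta=f(0)-\min_{[0,n]}f .$$
The left side of (5) integrates to $\int_0^n\psi_h(n-s)(f(s)-f(0))\,ds\ge-Cn^{1-\beta}\Delta$. Since $\int_0^\infty(\psi_0-\psi_h)=h^{1-\beta}/(1-\beta)$, Young's inequality lets us replace $\psi_h$ by $\psi_0$ in $Q$. Thus
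$$Q(\psi_0)\le C(h^{1-\beta}V+n^{1-\beta}\Delta).$$

Let $\hat u$ be the Fourier transform of $u$ restricted to $[0,n]$. By Parseval's identity,
$$Q(\psi)=\frac1{2\pi}\int\operatorname{Re}\big(\hat\psi\;\hat u^*A\hat u\big)\,d\omega .$$
For $\psi_0$ this follows by inserting a factor $e^{-\epsilon t}$ and letting $\epsilon\to0$, and $\hat\psi_0(\omega)=\Gamma(1-\beta)(\mathrm i\omega)^{\beta-1}$. The product $\hat\psi_0\,\hat u^*A\hat u$ therefore has argument at most $(1-\beta)\pi/2+\vartheta<\pi/2$ in absolute value. Its real part is at least a fixed fraction of its modulus, so
$$E:=n^\beta\int|\omega|^{\beta-1}\|\hat u\|^2d\omega\le C(\eta V+n\Delta).\tag{6}$$

For $t\le n$, the transform of the indicator of $[0,t]$ has modulus at most $\min(n,2/|\omega|)\le2n^\beta|\omega|^{\beta-1}$. This gives $|Q(1_{[0,n]})|\le CE$. Because $\int\min(n,2/|\omega|)^2|\omega|^{1-\beta}d\omega\le Cn^\beta$, Cauchy–Schwarz also gives $\|x(t)\|^2\le CE$. By (4),
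$$\tfrac12V\le\int_0^nu^\top\delta=\delta_0^\top x(n)-Q(1_{[0,n]})\le C\sqrt{nf(0)E}+CE.\tag{7}$$

For small $\eta$, inequalities (6), (7) and $\Delta\le f(0)$ imply $V,E\le Cnf(0)$. In particular $f\le Cnf(0)$ on $[0,n]$. Suppose that $\Delta\le\eta f(0)$. Then (6) gives $E\le C\eta nf(0)$, and (7) gives $V\le C\sqrt\eta\,nf(0)$. But (4) gives $V\ge\frac49nf(0)$, a contradiction when $\eta$ is small.

So within time $n$ the function $f$ falls by a factor $1-\eta$, and until then it grows by at most a factor $Cn$. The argument applies from any starting time. Repeating it, and decreasing $c$ if necessary, proves the theorem. □

Two consequences are immediate. First, (1) converges to $\theta^*$ whenever $r(F)\le1$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Second, if $\|F\|\le1$, then for unit $z$ the number $z^*Az$ lies in the disc of radius $\gamma$ about $1$. We can then take $L=2$ and $\vartheta=\arcsin\gamma$, so every $\kappa>\kappa^*(\gamma)$ is allowed.

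## 4 Theory for larger steps

The dependence on $n$ in Theorem 3.1 might look like an artifact of the proof. In fact the exponent cannot be improved for any $\gamma$.

**Theorem 4.1** (Divergence of linear prioritized sweeping). *Let $0<\kappa<\kappa^*(\gamma)$. There are $C,\alpha_0>0$ such that, for every $0<\alpha\le\alpha_0$ and $n\ge C\alpha^{-1/\kappa}$, some model with $n$ features and $\|F\|\le1$ has the following property. The run of (1) from $\theta_0=0$ with constant step size $\alpha$ has a unique maximizer at every step, and $\|\theta_k\|\to\infty$ geometrically.*

**Corollary 4.2** (The critical step size). *For each $\gamma\in(0,1)$, $\;\alpha^*(n,\gamma)=n^{-\kappa^*(\gamma)+o(1)}$ as $n\to\infty$.*

The corollary combines Theorems 3.1 and 4.1. To see what Theorem 4.1 requires, scale the errors so that the largest is about $M=1/\alpha$. Each update then adds about one unit to a parameter. Call the distance of an error below $M$ its *gap*. We need a long schedule of unit updates in which no gap becomes very negative and each updated feature has a gap near zero.

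Sections 4.1 and 4.2 build such a schedule. Section 4.3 makes the greedy rule follow it, and Section 4.4 makes it repeat at a growing scale. We will twice use the classical bound
$$\Big|\sum_{a=1}^R\frac{\sin a\omega}a\Big|\le2\qquad\text{for all }R\text{ and }\omega.\tag{8}$$

### 4.1 A single stage

A stage lasts $\Lambda=BK$ time slots, numbered from $0$. In slot $m$, coordinate $i$ is increased by $U_{im}$ and its gap changes by $W_{im}$. The model must supply the difference $U-W$. Most of it will come from a contraction acting on the stage itself, and the rest from an outside signal of period $B$. Define $\Sigma:\mathbb R^\Lambda\to\mathbb R^B$ by $(\Sigma x)_r=\sum_{m\equiv r}x_m$, where congruences are modulo $B$.

**Lemma 4.3** (One stage). *Let $0<\nu<1/2$ and $\sin\pi\nu<\gamma_1$. There is $C_0\ge2$ such that, for all large $B$ and all $K\ge1$, there are finite matrices $U,W,G_0,G_1$, a row vector $\ell$, and vectors $h^0,\dots,h^\Lambda\ge0$ satisfying:*

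*(a) $U$ has nonnegative integer entries and full column rank, and $\ell U=\mathbf 1^\top$.*

*(b) Column $m$ of $W$ is $h^{m+1}-h^m$, and $h^m_i=h^{m+1}_i=0$ whenever $U_{im}>0$.*

*(c) $U-W=G_0U+G_1\Sigma$ and $\|G_0\|\le\gamma_1$.*

*(d) $\|\ell\|\le1$, $\;\|G_1\|^2\|\ell\|^2\le C_0\Lambda^{1-2\nu}$, and $\|\bar w\|\|\ell\|\le C_0$, where $\bar w=W\mathbf 1/\Lambda$.*

*Proof.* We use two families of rows. The first attains the angle $\pi\nu$ apart from an error in a single slot, and the second absorbs that error.

Write $(1-z)^{-\nu}=\sum_{t\ge0}a_tz^t$. These coefficients are positive and square summable. Set $a_t=0$ for $t<0$. The first family has a row for each $i\in\mathbb Z$:
$$U_{im}=a_{i-m},\qquad W_{im}=\cos(\pi\nu)\,a_{m-i}\,1_{\{m>i\}},\qquad h_i^0=0 .$$
Property (b) holds because the gap opens only after the last update.

For $x\in\mathbb R^\Lambda$ put $\hat x(z)=\sum x_mz^m$ and
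$$S(x)^2=\int|1-z|^{-2\nu}|\hat x(z)|^2,$$
where integrals are averages over the unit circle. On these rows $Ux$ and $Wx$ have transforms $(1-z)^{-\nu}\hat x$ and $\cos(\pi\nu)\big((1-\bar z)^{-\nu}-1\big)\hat x$. The ratio $(1-\bar z)^{-\nu}/(1-z)^{-\nu}$ equals $e^{\mathrm i\varphi}$ with $|\varphi|\le\pi\nu$, and $|1-\cos(\pi\nu)e^{\mathrm i\varphi}|\le\sin\pi\nu$. So on the first family,
$$\|Ux\|=S(x),\qquad\|(U-W)x\|\le\sin(\pi\nu)S(x)+\|x\|.$$
We take $G_1$ to be zero on these rows.

Let $d_m$ be the average of $e_{m-1},\dots,e_{m-B+1}$, with indices modulo $\Lambda$. The second family has a row for each residue $r$ and each choice of the $K$ signs $(\xi_m)_{m\equiv r}$. For a constant $\tau$, its rows in $U$ and $W$ are, respectively,
$$\tau2^{-K/2}\sum_{m\equiv r}(1+\xi_m)e_m^\top,\qquad\tau2^{-K/2}\sum_{m\equiv r}(1-\xi_m)(d_m-e_m)^\top .$$
If $\xi_m=-1$, the gap rises from zero during the $B-1$ slots cyclically preceding $m$ and returns to zero in slot $m$. If $\xi_m=1$, it stays at zero during these slots and the coordinate is updated in slot $m$. This defines the $h$'s and gives (b).

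The corresponding row of $U-W$ is $\tau2^{-K/2}\sum_{m\equiv r}(2e_m-d_m+\xi_md_m)^\top$. The part without signs has the form $G_1\Sigma$ with $\|G_1\|\le3\tau$, because
$$\sum_{m\equiv r}(2e_m-d_m)^\top x=2(\Sigma x)_r-\frac1{B-1}\sum_{r'\ne r}(\Sigma x)_{r'} .$$
Orthogonality of the signs gives, on the second family,
$$\|Ux\|^2\ge\tau^2\|x\|^2,\qquad\|(U-W-G_1\Sigma)x\|^2=\tau^2\sum_m(d_m^\top x)^2\le2\tau^2\Big(\frac2{B-1}\Big)^{2\nu}S(x)^2 .$$
For the last inequality, note that a moving average of length $B-1$ on $\mathbb Z$ has multiplier of modulus at most $\min(1,y)\le y^\nu$, where $y=2/((B-1)|1-z|)$. Folding the result modulo $\Lambda$ at most doubles its squared norm.

Adding the two families and using Cauchy–Schwarz, we get
$$\|(U-W-G_1\Sigma)x\|^2\le\Big(\sin^2\pi\nu+\tau^{-2}+2\tau^2\big(\tfrac2{B-1}\big)^{2\nu}\Big)\|Ux\|^2.\tag{9}$$
Fix $\tau$ large. The factor on the right is then below $\gamma_1^2$ for all large $B$.

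Next, $|\hat{\mathbf 1}(z)|\le\min(\Lambda,2/|1-z|)$, so $\int|1-z|^{\pm2\nu}|\hat{\mathbf 1}|^2\le C\Lambda^{1\mp2\nu}$. The rows of $W$ in the second family sum to zero. Hence
$$|\mathbf 1^\top x|^2\le C\Lambda^{1-2\nu}\|Ux\|^2,\qquad\|W\mathbf 1\|^2\le S(\mathbf 1)^2\le C\Lambda^{1+2\nu}.\tag{10}$$

Now keep only finitely many rows, and move the positive entries of $U$ to nearby positive rationals. Since $x$ ranges over a finite-dimensional space and $\|Ux\|\ge\tau\|x\|$, we can do this while retaining full column rank, inequality (9) with factor $\gamma_1^2$, and (10) with $2C$. Define $G_0$ and $\ell$ on the range of $U$ by (c) and (a), and as zero on its orthogonal complement. Their norms are bounded by (9) and (10). Finally, multiply $U$, $W$, $G_1$ and the $h$'s by a large common denominator of the entries of $U$, and divide $\ell$ by it. □

### 4.2 A tree of stages

A stage can obtain its periodic signal from $B$ smaller stages that run in turn. By (d), this coupling is weak once $B$ is a large multiple of $\Lambda^{1-2\nu}$. Each level of the resulting tree multiplies the dimension by about $B$ and the number of updates per coordinate by $K\approx B^{2\nu/(1-2\nu)}$. This is the source of the exponent.

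Coordinates will carry integer weights $w_i$, which later become numbers of features. We write $\|X\|_w^2=\sum_iw_iX(i)^2$, and use the same symbol for the induced norm. Besides the gaps $g$, we construct bounded *penalties* $p$ that identify the next coordinate in the schedule.

**Lemma 4.4** (A long schedule). *Let $0<\kappa<\kappa^*(\gamma)$. There are $\gamma_2<\gamma$, a constant $C$, and integers $K,\mu\ge2$ with $K\ge\mu^\kappa$ such that the following objects exist for every $J\ge1$: a finite set of coordinates with positive integer weights totalling at most $C\mu^J$; a sequence $i_0,\dots,i_{T-1}$ of coordinates, with counts $X_k=\sum_{s<k}e_{i_s}$; and affine maps*
$$g(X)=g(0)+X-\Gamma X,\qquad p(X)=p(0)+PX .$$
*They satisfy:*

*(a) $\|\Gamma\|_w\le\gamma_2$, and $\|\Gamma\|_\infty,\|P\|_w,\|P\|_\infty\le C$.*

*(b) $-C\le g_i(X_k)\le CK^J$ and $2\le p_i(X_k)\le C$ for all $i$ and all $k\le T$.*

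*(c) For $k<T$, $\;g_{i_k}(X_k)\le C$, and $p_i(X_k)\ge p_{i_k}(X_k)+1$ for all $i\ne i_k$.*

*(d) $\min_ip_i(X_k)$ equals $5$ for $k=0$, is at most $4$ for $0<k<T$, and is at least $6$ for $k=T$.*

*(e) $\|X_T\|_\infty\le CK^J$, and some coordinate of weight $\mu^J$ has $X_T(i)\ge K^{J-1}$.*

*Proof.* Choose $\nu<1/2$ and $\gamma_1$ with $\sin\pi\nu<\gamma_1<\gamma$ and $2\nu/(1-2\nu)>\kappa$. Put $\varepsilon=(\gamma-\gamma_1)/4$, and fix an integer $q\ge(4C_0/\varepsilon)^2$. For large $B$, let $\mu=qB$ and let $K$ be the largest integer with
$$qC_0(BK)^{1-2\nu}\le\varepsilon^2B.\tag{11}$$
Then $K$ grows like $B^{2\nu/(1-2\nu)}$. Fix $B$ so large that Lemma 4.3 applies, $K\ge\mu^\kappa$, and $C_0/(B-1)\le\varepsilon/2$. From here on, constants may depend on these choices but not on $J$.

*The schedule.* Take a complete $B$-ary tree with leaves at level $0$ and root at level $J$. Write $vr$ for child $r$ of node $v$, where $0\le r<B$. An internal node owns one *counter* for each row of $U$, and a slot register $m_v$ that starts at $0$. A leaf owns one counter, and calling the leaf increments it $u_0=\lceil1/\|\ell\|\rceil$ times. Calling an internal node $v$, with $m=m_v$ and with $v'$ its child number $m\bmod B$, does the following:

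1. Increment each counter $i$ of $v$ exactly $U_{im}$ times.
2. Call $v'$ exactly $B$ times.
3. If $v'$ is a leaf, increase $m_v$ by one. Otherwise, if $m_{v'}=\Lambda$, increase $m_v$ by one and reset $m_{v'}$ to $0$.

The root is called until its register reaches $\Lambda$. By induction, a node at level $j\ge1$ spends $K^{j-1}$ calls in each slot, so a full *cycle* of slots takes $BK^j$ calls. Siblings perform their cycles in rotation, and every node is called $BK^J$ times in all.

*The matrix on counters.* Let $X_v$ be the vector of counters of $v$. Define linear functions
$$N_v=\ell X_v\quad(N_v=X_v/u_0\text{ at a leaf}),\qquad\lambda_{vr}=\frac{BN_v-N_{vr}}{B-1},\qquad\lambda_{\rm root}=0,$$
and set
$$(\Gamma X)_v=G_0X_v+G_1\,(N_{vr}/B)_{r<B}+\lambda_v\bar w,\qquad(\Gamma X)_v=\lambda_vu_0\ \text{ at a leaf}.$$
Give the counters at level $j$ weight $Z\mu^j$, where the integer $Z$ is chosen below.

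In the weighted norm, the $G_0$ terms form an operator of norm at most $\gamma_1$. The $G_1$ terms have squared norm at most $\mu\|G_1\|^2\|\ell\|^2/B^2\le\varepsilon^2$, by (11). The $\lambda$ terms have norm at most $2C_0\sqrt{B/\mu}+C_0/(B-1)\le\varepsilon$. At the leaves these estimates use $1\le u_0\|\ell\|\le2$.

*The gaps of counters.* Let $t_v\in\mathbb R^\Lambda$ count the completed calls of $v$ in each slot. Along the schedule,
$$X_v=Ut_v+O(1),\qquad N_{vr}/B=(\Sigma t_v)_r+O(1),$$
and $(B-1)\lambda_v$ is within $O(1)$ of the number of calls to the siblings of $v$. By Lemma 4.3(c),
$$X_v-(\Gamma X)_v=Wt_v-\lambda_v\bar w+O(1).$$
If $v$ is at level $j\ge1$ and is child number $r$ (take $r=0$ at the root), put
$$g_v(0)=K^{j-1}\Big(h^0+\frac r{B-1}(h^\Lambda-h^0)\Big).$$

During a cycle of $v$ that follows $a$ completed ones, $\lambda_v=(a+r/(B-1))BK^j+O(1)$. Since $BK^j\bar w=K^{j-1}(h^\Lambda-h^0)$, in slot $m$ the gap vector of $v$ is within $O(1)$ of the segment from $K^{j-1}h^m$ to $K^{j-1}h^{m+1}$. Outside its cycles, while its siblings take their turns, the gap vector is within $O(1)$ of the segment from $K^{j-1}h^\Lambda$ back to $K^{j-1}h^0$. At a leaf put $g_v(0)=0$, so that the gap is $u_0(N_v-\lambda_v)=O(1)$. Lemma 4.3(b) now gives all the required bounds on the gaps of counters.

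*Instructions.* We add coordinates that record the flow of control, in the manner of the state equation of a Petri net (Murata 1989). Unroll the loops in a call, and give each node a register $s_v$ holding its current line or the value "idle". All nodes start idle.

There is one *instruction* for each node, slot $m<\Lambda$ and line, except that a conditional step 3 has one for each outcome. An instruction tests the values of $m_v$ and $s_v$, tests that $v'$ is idle, and in step 3 tests its outcome. It then changes some of these registers from known old values to known new values, and it may request one counter increment. Leaves are treated in the same way, without slots or children.

A start instruction tests that the root is idle and wakes it. After that the root returns to its first line instead of becoming idle. The non-idle nodes always form a path from the root. Hence exactly one instruction passes all its tests at each moment before the end, and none does at the end.

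Each instruction is a coordinate, with weight $\mu^j$ at level $j$. The sequence $(i_k)$ lists the executed instructions in order, each followed by the increment it requests, if any.

An instruction $e$ belonging to $v$ and slot $m$ has count $a_et_v(m)+O(1)$. Here $a_e$ is $K^{1-j}$ or $1-K^{1-j}$ for the outcomes of step 3, and $1$ otherwise. With $U^+$ a left inverse of $U$, set $(\Gamma X)_e=a_e(U^+X_v)_m$. Set $(\Gamma X)_e=N_v$ for the instructions of a leaf, and $(\Gamma X)_e=0$ for the start instruction. Taking $g_e(0)=0$, all instructions have gap $O(1)$. For large $Z$ these new rows add at most $\varepsilon$ to $\|\Gamma\|_w$, so we may take $\gamma_2=\gamma_1+3\varepsilon$.

*Penalties.* The indicator that a register holds a given value is affine in $X$: it is its initial value, plus the counts of instructions entering that value, minus the counts of those leaving it. The number of pending requests for a counter, which is $0$ or $1$, is also affine in $X$. Give a counter the penalty $6-4\cdot(\text{pending requests})$. Give an instruction the penalty $4+2\cdot(\text{failed tests})$, with $5$ in place of $4$ for the start instruction. The claims about $p$ in (b)–(d) follow.

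The matrices $\Gamma$ and $P$ have bounded entries, and they connect a node only with itself, its parent and its children. This gives the rest of (a). The total weight is at most $C\sum_jB^{J-j}\mu^j\le2C\mu^J$. Finally, (e) holds because every node is called $BK^J$ times and the root's first instruction for slot $0$ is executed $K^{J-1}$ times. □

### 4.3 From the schedule to a greedy run

The schedule is greedy only up to a bounded error, and its steps have unit length. We now remove both defects.

A *burst* is a finite run $\delta_0,\dots,\delta_S$ of (1), with constant step size, in which every selected error is positive and is the unique maximizer, and
$$\|\delta_s\|_\infty>\|\delta_0\|_\infty\ge\|\delta_S\|_\infty\qquad(0<s<S).$$
Its *displacement* is $v=\theta_S-\theta_0$.

**Lemma 4.5** (A burst with large displacement). *Let $0<\kappa<\kappa^*(\gamma)$. There are $\gamma_3<\gamma$ and $c,C>0$ such that, for every small $\alpha$, there is a burst with step size $\alpha$ in dimension at most $C\alpha^{-1/\kappa}$, with $\|G\|\le\gamma_3$ and $\|v\|\ge c\|\delta_0\|>0$.*

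*Proof.* We replace each coordinate of Lemma 4.4 by a ring of features, around which a peak of error travels. One lap is one step of the schedule. Penalties act only on a short arc of the ring, so they can be large while adding little to $\|G\|$.

*Constants.* By Lemma 4.4 there is $C_1$ such that $g_i(y)\ge-C_1$ and $p_i(y)\le C_1$ whenever $\|y-X_k\|_\infty\le1$. We may also assume that $g_{i_k}(y)\le C_1$ for such $y$, reading $i_{T-1}$ for $i_k$ when $k=T$. Put $D=8C_1+8$ and $\varepsilon=(\gamma-\gamma_2)/8$. Choose a rational $\eta\in(0,1/4]$, independent of $J$, with
$$\eta\|P\|_\infty\le1/4,\qquad D\|P\|_w\sqrt{2\eta}\le\varepsilon .$$
Define
$$\chi(t)=\max\big(0,\,1-\operatorname{dist}(t,\mathbb Z)/\eta\big),\qquad\sigma(l)=\varepsilon\sum_{|l|<a\le R}\frac1{2a-1},$$
with $R$ so large that $\sigma(0)\ge DC_1+\varepsilon$. Choose an integer $H>2R+2$ such that $\eta H$ is an integer and $DC_1R/(\eta H)\le\varepsilon/2$. Finally, let $M=1/\alpha$, and let $J$ be the largest integer with $C_2K^J\le M$, for a large constant $C_2$ fixed below.

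*The model.* Ring $i$ consists of features $(i,l)$ with $0\le l<n_i=Hw_i$. On this ring $\sigma$ is read modulo $n_i$. The dimension is at most $C\mu^J\le C\alpha^{-1/\kappa}$. Let $y_i$ be the mean of $\theta$ over ring $i$, and define
$$\begin{aligned}\delta(\theta)_{i,l}={}&M-g_i(y)-D\chi(l/n_i)\,p_i(y)-\big(\theta_{i,l}-y_i+l/n_i\big)\\&+\sigma(l)+\sum_{l'}\big(\sigma(l-l'-1)-\sigma(l-l')\big)\theta_{i,l'} .\end{aligned}\tag{12}$$

This has the form $b-\theta+G\theta$, where $G$ is a sum of three operators. The one coming from $\Gamma$ has norm at most $\gamma_2$. The one coming from $P$ has norm at most $\varepsilon$, because $\chi$ is nonzero on at most a fraction $2\eta$ of each ring. The convolution has multiplier of modulus
$$2\varepsilon\Big|\sum_{a=1}^R\frac{\sin((2a-1)\omega/2)}{2a-1}\Big|\le6\varepsilon,$$
by (8). Thus $\|G\|\le\gamma_3:=\gamma_2+7\varepsilon$. Also $\|G\|_\infty\le C$.

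*Ideal states.* Call $\theta$ *ideal* if each ring $i$ has received some number $f_i$ of unit increments, in cyclic order starting from $l=0$. Then $y_i=f_i/n_i$. The feature $l=f_i\bmod n_i$ is the ring's *front*.

In an ideal state the second line of (12) telescopes to $\sigma(l-f_i)$. The last bracket of the first line is the fractional part of $(l-f_i)/n_i$. So the error at the front is $M+\sigma(0)-\mathrm{cost}_i$, where
$$\mathrm{cost}_i=g_i(y)+D\chi(y_i)p_i(y).$$
If $0\le p_i(y)\le C_1$, the error at the front exceeds every other error in its ring by at least $\varepsilon/2$. Within distance $R$ this follows from the choice of $H$, and beyond that distance from the choice of $R$.

*Following the schedule.* For $k<T$, say that an ideal state is in *phase* $k$ if
$$-\eta\le y_{i_k}-X_k(i_k)<1-\eta,\qquad-\eta\le y_i-X_k(i)\le0\quad(i\ne i_k).$$
Phase $T$ imposes the second condition on all rings. A ring subject to the second condition is *blocked* if $y_i=X_k(i)$. In every phase $y$ is within $\eta$ of the polygonal path through the $X_k$, so $7/4\le p_i(y)\le C_1$.

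In a phase $k<T$, every blocked ring has cost more than $1$ above that of ring $i_k$. Indeed, if $\chi(y_{i_k})=0$, the two costs are at least $7D/4-C_1$ and at most $C_1$. Otherwise $\|y-X_k\|_\infty\le\eta$, so $p(y)$ is within $1/4$ of $p(X_k)$. Lemma 4.4(c) then gives a difference of at least $D/2-2C_1>1$.

Consider any process that starts at $0$ and always increments the front of a ring whose cost is within $1$ of the least. It passes through phases $0,1,\dots,T$ in order. Stop it when it first selects a blocked ring, which happens in phase $T$. The least cost is bounded in absolute value throughout. By Lemma 4.4(d), it is

- at least $5D-C_1$ at the start, and at most $5.25D+C_1$ throughout phase $0$;
- at most $4.25D+C_1$ in phases $1,\dots,T-1$;
- at least $5.75D-C_1-1$ at the stop.

*The true run.* Perturb $b$ by at most $\varepsilon/10$ in each component, and run (1) from $0$. Compare this with the unperturbed run that makes unit increments to the same features. We claim that, until the stop, the latter is a process of the kind just described and the two error vectors differ by at most $\varepsilon/5$ in the maximum norm.

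Suppose this holds so far. All ideal errors are at least $M-CK^J\ge M/2$ for large $C_2$. Therefore (1) selects a front whose cost is within $2\varepsilon/5$ of the least, and it adds $1+O(1/M)$ to that parameter. Each feature is updated at most $CK^J$ times, so the two parameter vectors differ by at most $CK^J/M\le C/C_2$. These constants $C$ do not depend on $C_2$. Since $\|A\|_\infty\le C$, a large $C_2$ completes the induction.

For a fixed sequence of selections, each error vector is an invertible linear image of $b$, because $\alpha|A_{ii}|<1$. Ties up to the stop therefore confine $b$ to finitely many hyperplanes. We choose the perturbation to avoid them.

Let $s_0$ be the last time at which $\|\delta_s\|_\infty$ attains its minimum over phase $0$. Let $s_1$ be the first later time with $\|\delta_{s_1}\|_\infty\le\|\delta_{s_0}\|_\infty$. The bounds on the least cost show that $s_1$ exists and lies in phase $T$. The run from $s_0$ to $s_1$ is a burst. By Lemma 4.4(e), a constant fraction of all parameters increase during it by at least $(K^{J-1}-3)/2$, which is at least a constant times $M$. Since $\|\delta_{s_0}\|_\infty\le2M$, the bound on the displacement follows. □

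### 4.4 Repeating the burst

It remains to arrange copies of the burst so that they restart one another.

*Proof of Theorem 4.1.* Take the burst of Lemma 4.5. Since $\delta_S=\delta_0-Av$, we have $\|\delta_0+\delta_S\|\le(2+2/c)\|v\|$. For an integer $N\ge2$, put
$$H_N=\sum_{l=1}^{N-1}\frac1l,\qquad\omega_l=\frac1{2H_N}\Big(\frac1l+\frac1{N-l}\Big)\quad(1\le l<N),$$
so that $\sum_l\omega_l=1$. For $\rho\ge1$, define
$$z_l=\rho^{-1}\Big(\delta_S-(\delta_0+\delta_S)\sum_{a<l}\omega_a\Big)\quad(1\le l<N),\qquad z_N=-\delta_0 .$$
By convexity, $\|z_l\|_\infty\le\|\delta_0\|_\infty/\rho$ for $l<N$.

Let $\Pi$ be the signed shift on $\mathbb R^N$, given by $\Pi e_l=e_{l+1}$ for $0\le l<N-1$ and $\Pi e_{N-1}=-e_0$. On $N$ blocks of features, define
$$G'=I\otimes G+\sum_{l=1}^{N-1}\Pi^l\otimes\frac{(\rho z_{l+1}-z_l)v^\top}{\|v\|^2},\qquad b'=e_0\otimes\delta_0+\sum_{l=1}^{N-1}e_l\otimes z_l .$$

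At $\rho=1$ the sum in $G'$ equals $-\big(\sum_l\omega_l\Pi^l\big)\otimes(\delta_0+\delta_S)v^\top/\|v\|^2$. Because $\Pi^{N-l}=-\Pi^{-l}$,
$$\sum_l\omega_l\Pi^l=\frac1{2H_N}\sum_{l=1}^{N-1}\frac{\Pi^l-\Pi^{-l}}l,$$
which has norm at most $2/H_N$ by (8). Fix $N$, independently of $\alpha$, so that $\|G'\|<\gamma$ at $\rho=1$. Then choose $\rho>1$ so close to $1$ that $\|G'\|\le\gamma$ and $\rho\|\delta_0\|_\infty<\|\delta_s\|_\infty$ for $0<s<S$.

Run (1) from zero on the model $F=G'^\top/\gamma$ with reward vector $b'$. The first selection is the unique maximizer in block $0$. While block $0$ follows the burst, its parameter vector $x$ satisfies $0\le x\le v$, so $v^\top x/\|v\|^2\in[0,1]$. The error in block $l\ge1$ therefore stays on the segment from $z_l$ to $\rho z_{l+1}$, and its maximum norm is at most $\rho\|\delta_0\|_\infty$. Hence block $0$ completes the burst without interruption or ties.

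At that point the error vector is
$$\rho\sum_{l=0}^{N-1}e_l\otimes z_{l+1}=\rho\,(\Pi^{-1}\otimes I)\,b'.$$
The matrix $\Pi^{-1}\otimes I$ is a signed permutation that commutes with $G'$. The run thus repeats with the blocks relabelled, and the error is multiplied in norm by $\rho$ every $S$ steps. It follows that $\|\theta_k\|\to\infty$ geometrically.

The dimension is at most $NC\alpha^{-1/\kappa}$. Any larger dimension is reached by padding $F$ and $b'$ with zeros. □

The examples are asymptotic, and their constants are very large. The model depends on $\alpha$, and we prove divergence from one initial point. They determine what a uniform guarantee can say, but do not show that divergence is common in small problems.

## 5 Conclusion

We have determined the exponent of the largest step size that linear prioritized sweeping with exact priorities can safely use. Under the numerical-radius condition of linear Dyna, polynomially small steps always suffice, with an exponent set by the angle of the numerical range. For on-policy models with orthonormal features the critical step size is $n^{-\arcsin\gamma/\arccos\gamma+o(1)}$, whereas uniform sampling can use step size one. The same result holds for Gauss–Southwell relaxation of linear Euclidean contractions, which is the same iteration. We have not determined the lower-order factor in the threshold, or treated estimated priorities or control.
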